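# Integral Inverse Shortest Paths and Short Lattice Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multicommodity *inverse shortest path* (ISP) problem, we are given a digraph with $n$ nodes and $m$ edges, and a set of paths for each of several terminal pairs. We seek positive integer edge costs of minimum $\ell_\infty$ norm under which exactly these paths are shortest. We give a deterministic polynomial-time $2^{O(\sqrt{m\log m})}$-approximation algorithm. We show that the square root in the exponent is optimal, assuming that Ring-LWE with subexponential modulus is hard. Under this assumption, for any fixed $\epsilon>0$, no polynomial-time algorithm finds feasible costs of $n^{1-\epsilon}$ bits, *even if costs in $\{1,2\}$ are promised to exist* and every commodity prescribes at most two paths of two edges each.

Unconditionally, we prove that multicommodity ISP has a polynomial-factor approximation algorithm if and only if the shortest vector problem in lattices does. The same holds for feasible, explicitly given instances of integral inverse polyhedral minimization. This makes precise an analogy suggested by Ahmadian, Bhaskar, Sanità and Swamy.

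**Keywords and phrases** Inverse optimization, Shortest-path routing, Approximation algorithms, Lattices

## 1 Introduction

Suppose that a network operator wants to split certain traffic streams over two routes each and keep the others on one route. The routers forward along shortest paths, so she needs integer link costs that create exactly the desired ties. She is told that costs 1 and 2 suffice. Can she efficiently find costs that fit in 16 bits, or in $\mathrm{polylog}(n)$ bits?

This is the multicommodity *inverse shortest path* (ISP) problem, in the form studied by Ahmadian, Bhaskar, Sanità and Swamy [2]. They solved the single-commodity case, gave an additive 1-approximation for node-disjoint commodities, and proved that ratios below $3/2$ are *NP*-hard. When each commodity prescribes a single path, an $O(n)$-approximation is known [7, 10]. None of these algorithms covers overlapping commodities with ties. For that general problem, clearing denominators in a linear program yields costs with $O(m\log m)$ bits, regardless of how small the optimum is.

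The authors of [2] also observed that integral inverse optimization asks for a short integer vector inside a cone. They compared it to the shortest vector problem (SVP) in lattices and proposed studying it from this angle. We show that this comparison determines the approximability of the general problem.

**Our contributions and results.** Table 1 lists the main results.

**Table 1** Main results. Here $\epsilon>0$ is any constant, and Ring-LWE refers to Assumption 1.

| Problem | Our results |
|---|---|
| Multicommodity ISP | $2^{O(\sqrt{m\log m})}$-approximation |
| | under Ring-LWE, no $2^{n^{1-\epsilon}}$- or $2^{m^{1/2-\epsilon}}$-approximation, even if the optimum is at most 2 |
| | polynomial ratio achievable iff achievable for SVP |
| Inverse polyhedral minimization in $\mathbb R^m$ (feasible instances, solutions listed explicitly) | polynomial ratio achievable iff achievable for SVP |
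| | $2^{O(\sqrt{m\log m})}$-approximation for 0/1 polytopes with an optimization oracle |
| Distance-minimization multicommodity ISP | *NP*-hard to approximate within $2^{n^{2-\epsilon}}$ |

- The algorithm (Section 3.1) uses only $O(\sqrt{m\log m})=O(n\sqrt{\log n})$ more bits than necessary, whereas the number of bits necessary can be $\Theta(n^2)$ [19]. It applies basis reduction to a sequence of *diagonal rescalings* of integer lattices of small determinant. The square root arises because the known advantage of small determinants survives any such rescaling.

- The lower bounds (Sections 3.2 and 3.3) rest on an unconditional embedding theorem. Any system of $N$ equations $x+y=z$ with positivity constraints can be expressed as an ISP instance on only $N^{1/2+o(1)}$ nodes, so that solutions in $\{-1,0,1\}$ become costs in $\{1,2\}$. All prescribed paths have two edges. Without ties, such instances have a constant-factor approximation [7, 10].

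- Some assumption about lattices is unavoidable, since a polynomial-factor algorithm for SVP would give one for ISP (Section 4). Moreover, the gap version of ISP with gap $O(m^3)$ lies in *coNP* (Section 5).

**Related work.** Bernstein, Bodwin and Wein [9], Wang and Wein [23], and Lin [19] study how large the costs realizing a shortest-path structure must be in the worst case. These results concern the existence of small costs, while ours concern finding them when they exist. Three-layer graphs appear in [19, 23]. Lin also stores numbers as alternating sums around 4-cycles, and packs quadratically many gadgets into one graph. Our cylindrical gadgets are related to Bodwin's surface obstructions [11], and our packing adapts the constructions of Behrend [6] and Ruzsa and Szemerédi [21].

The scheme of either rounding or lowering the dimension goes back to Lenstra [18]. The closest algorithm that we know is due to Dadush, Eisenbrand and Rothvoss [14]. In time $2^{O(d)}$, it finds a point with denominator $O(d)$ in a $d$-dimensional convex body, or shows that the body has no integer point. Cheon and Lee [13] obtained $2^{\sqrt{\log\det}}$-approximations for integer lattices, and Lemma 2(a) is a weighted form of their bound. Other connections between lattices and polyhedral problems appear in the work of Aliev and Letchford [3] and Del Pia [15].

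## 2 Problem definitions, notation, and preliminaries

Logarithms are binary, $|x|$ is the Euclidean norm, and $f(x)$ denotes $f^Tx$. We write $O^*$ for the optimal value, with $O^*=\infty$ for infeasible instances. Approximation algorithms run in polynomial time, and their ratios are nondecreasing, efficiently computable functions.

**Inverse shortest paths.** The input is a simple digraph $(V,E)$ and commodities $(s_i,t_i,\mathcal S_i)$, where $\mathcal S_i$ is a nonempty set of $s_i\rightsquigarrow t_i$ paths. It is either listed, or given as the set of all such paths in an acyclic edge set. A vector $c\in\mathbb Z^E$ is *feasible* if $c\ge1$ and, for every $i$, the shortest $s_i\rightsquigarrow t_i$ paths are exactly those of $\mathcal S_i$. We minimize $\|c\|_\infty$. From now on, ISP means this multicommodity problem.

Let $E^i$ be the union of the paths in $\mathcal S_i$. Feasibility requires that $E^i$ be acyclic and contain no $s_i\rightsquigarrow t_i$ path outside $\mathcal S_i$. This can be checked in polynomial time [2, Section 3.1], so we assume it.

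**Inverse polyhedral optimization.** In IMin-Poly we are given a rational polytope $\mathcal P\subseteq\mathbb R^m_+$ by inequalities, and a nonempty list $X$ of its vertices. We seek an integral $c\ge1$ of minimum $\ell_\infty$ norm whose minimizing vertices are exactly $X$.

**Lattices.** In SVP we are given a basis of a lattice in $\mathbb Q^d$ and seek a shortest nonzero lattice vector. Its length is denoted $\lambda_1$. Appending long orthogonal vectors makes any instance full rank. For independent vectors $b_1,b_2,\dots$, let $b_1^*,b_2^*,\dots$ be their Gram–Schmidt vectors. We use two polynomial-time algorithms.

- The LLL algorithm [17] performs size reductions, which leave all $b_j^*$ unchanged, and swaps of $b_j$ and $b_{j+1}$, which it makes only when they shorten $b_j^*$. Its output has Gram–Schmidt coefficients in $[-\frac12,\frac12]$ and satisfies $|b_{j+1}^*|\ge|b_j^*|/\sqrt2$.
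- The nearest-plane algorithm [5] takes a point in the span of $b_1,\dots,b_k$ and finds an integer combination of these vectors within distance $\frac12\sqrt k\max_j|b_j^*|$ of it.

Let $\nu$ range over powers of two, and let $R=\mathbb Z[X]/(X^\nu+1)$. Only Theorem 4 and its consequences use the following assumption.

▶ **Assumption 1 (Ring-LWE).** *For every $\delta>0$ there are moduli $q=q(\nu)$ with $\nu^{1-\delta}\le\log q\le\nu$, and distributions $\chi_\nu$ on $R$ whose samples have coefficients bounded by $\mathrm{poly}(\nu)$ with probability $1-o(1)$, such that the following holds. Let $a$ be uniform in $R/qR$ and let $s,e\sim\chi_\nu$. No randomized polynomial-time algorithm, given $q$, distinguishes $(a,\,as+e \bmod q)$ from a uniform pair with advantage $1-o(1)$.*

This is a weak, one-sample form of the Ring-LWE assumption of [20], with short secret and subexponential modulus-to-noise ratio. This regime is used in homomorphic encryption [12]. We need hardness only against classical algorithms.

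**Splitting a lattice.** A *$\gamma$-split* of a lattice at radius $\rho$ is a possibly empty list of independent lattice vectors $b_1,\dots,b_k$ such that

- $|b_j^*|\le\gamma\rho$ for all $j$, and
- their span contains every lattice vector of length at most $\rho$.

▶ **Lemma 2.** *A $\gamma$-split at any rational radius can be found in polynomial time in each of these cases.*

**(a)** *The lattice is $DG$, where $G\subseteq\mathbb Z^d$ has finite index $I$ and $D$ is a given positive rational diagonal matrix, and $\gamma=2^{\sqrt{\log I}}$.*

**(b)** *The lattice lies in $\mathbb Q^d$, and we have a $\gamma$-approximation algorithm for SVP in $\mathbb Q^d$.*

**Proof.** (a) Order the coordinates so that $D_1\le\dots\le D_d$. Take a triangular basis of $G$ whose $j$th vector is supported on the first $j$ coordinates, and multiply it by $D$. The resulting basis satisfies
$$|b_j^*|\ge D_j\quad\text{for all }j,\qquad\prod_j|b_j^*|/D_j=I.\tag{1}$$
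Run LLL. After a swap at position $j$, the new $j$th Gram–Schmidt vector has the form $b_{j+1}^*+\mu b_j^*$, so its length is at least $D_{j+1}\ge D_j$. The $(j+1)$st gets longer, because the product of the two lengths is unchanged. Hence (1) holds at termination.

Let $i<j$, and suppose that $\tau=\log(|b_i^*|/|b_j^*|)$ is positive. Then $j-i\ge2\tau$. For integers $0\le l\le2\tau$ we have $D_{i+l}\le D_j\le|b_j^*|$, and so $\log(|b_{i+l}^*|/D_{i+l})\ge\tau-l/2$. By (1),
$$\log I\ \ge\sum_{0\le l\le2\tau}(\tau-l/2)\ \ge\ \tau^2.$$
Thus $|b_i^*|\le\gamma|b_j^*|$ whenever $i\le j$.

Return $b_1,\dots,b_k$, where $k$ is the last index with $|b_k^*|\le\rho$, or $k=0$ if there is none. A lattice vector outside their span has length at least $|b_j^*|>\rho$ for some $j>k$.

(b) Start with the empty list. Project the lattice orthogonally to the span of the list, and run the SVP algorithm. If the projection is zero, or the output is longer than $\gamma\rho$, then all lattice vectors of length at most $\rho$ project to zero, and we stop. Otherwise, lift the output to a lattice vector, append it, and repeat. Nearest-plane rounding shortens each lift to length at most $\gamma\rho\sqrt d$, so all numbers have polynomial size. ◀

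## 3 The inverse shortest path problem

We prove the following three results.

▶ **Theorem 3.** *ISP has a deterministic $2^{O(\sqrt{m\log m})}$-approximation algorithm. Moreover, a $\gamma(d)$-approximation for SVP yields an $O(m^{5/2}\gamma(m))$-approximation for ISP.*

Call an instance *shallow* if its nodes lie in three layers (sources, middle nodes and sinks), every edge goes from one layer to the next, and every commodity prescribes one or two source–sink paths.

▶ **Theorem 4.** *Under Assumption 1, for every $\epsilon\in(0,1)$, no randomized polynomial-time algorithm distinguishes shallow instances with $O^*\le2$ from those with $O^*>2^{n^{1-\epsilon}}$.*

A proposed cost vector can be checked in polynomial time. So under Assumption 1, feasible costs of size at most $2^{n^{1-\epsilon}}$ cannot be found efficiently when $O^*\le2$. Since $m\le n^2$ and $\epsilon$ is arbitrary, the ratios $2^{n^{1-\epsilon}}$ and $2^{m^{1/2-\epsilon}}$ are both excluded.

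▶ **Theorem 5.** *An $\alpha(n)$-approximation for shallow ISP yields an $O(\sqrt d\cdot\alpha(d^{2+o(1)}))$-approximation for SVP.*

### 3.1 An approximation algorithm for ISP

We solve a more general *cone problem*. Its data are an integer $\Delta\ge1$, a basis of a rational subspace $L\subseteq\mathbb R^m$ of dimension $d\ge1$, and a set $\mathcal F\subseteq\{-\Delta,\dots,\Delta\}^m$ containing the unit vectors. We assume that $L^\perp$ is also spanned by vectors in $\{-\Delta,\dots,\Delta\}^m$. Put
$$C=\{c\in L:f(c)>0\ \ \forall f\in\mathcal F\},\qquad \bar C=\{c\in L:f(c)\ge0\ \ \forall f\in\mathcal F\}.$$
The set $\mathcal F$ is accessed through two oracles, one for $C$ and one for $\bar C$. Given a rational $c\in L$, each either confirms membership or returns a violated $f\in\mathcal F$. With $\Lambda=L\cap\mathbb Z^m$, the goal is to minimize $\|c\|_\infty$ over $C\cap\Lambda$. Let $H=(\sqrt m\,\Delta)^m$.

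▶ **Theorem 6.** *The cone problem has an $O(\gamma d^{5/2})$-approximation with $\gamma=2^{\sqrt{\log H}}$. The same holds if $\gamma$ is instead the ratio of an SVP algorithm in dimension $d$. The running time is polynomial in $m$, $\log\Delta$ and the size of the basis of $L$.*

**Proof.** Round $\gamma$ up to an integer, and let $T=\lceil4\gamma d^{3/2}\rceil$. For an integer $B\ge1$, we describe a test that either finds $c\in C\cap\Lambda$ with $\|c\|_\infty\le2TdB$, or correctly reports that $O^*>B$.

Such a test suffices. If $C\ne\emptyset$, then Cramer's rule and Hadamard's inequality, applied at a vertex of $\{c\in L:f(c)\ge1\ \forall f\in\mathcal F\}$, give $O^*\le H$. We run the test for $B=1,2,4,\dots$ up to $2H$, and the first success is a $4Td$-approximation.

Call $x\in C\cap\Lambda$ *good* if $\|x\|_\infty\le B$. The test runs in phases. It maintains a subspace $U\subseteq L$ containing all good vectors, starting with $U=L$.

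*Starting a phase.* Let $K=\{x\in\bar C\cap U:\|x\|_\infty\le B\}$. We can optimize over this polytope with the ellipsoid method [16]. Compute independent vertices $p_1,\dots,p_r$ of $K$ such that every $x\in K$ equals $\sum_j\beta_jp_j$ with all $|\beta_j|\le2$. This is a barycentric spanner [4]. To find it, start with any vertices forming a basis of the span of $K$, and exchange in a vertex whenever it has a coefficient exceeding 2 in absolute value. Each exchange at least doubles the volume spanned, so there are polynomially many.

Put $a=\sum_jp_j$, so that $a\in\bar C\cap U$ and $\|a\|_\infty\le dB$. For $f\in\mathcal F$, define $u_f=\lfloor2f(a)\rfloor$. As every $f(p_j)$ is nonnegative,
$$1\le f(x)\le u_f\qquad\text{for all good }x\text{ and all }f\in\mathcal F.\tag{2}$$
If we ever encounter an $f$ with $u_f=0$, we report $O^*>B$. During the phase we maintain $f_1,\dots,f_d\in\mathcal F$ that are independent as functionals on $L$. Initially these are suitable unit vectors.

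*An iteration.* Define $\phi(x)=(f_i(x)/u_{f_i})_{i=1}^d$ for $x\in L$. Then $\phi(\Lambda)$ is a diagonal rescaling of $G=\{(f_i(x))_i:x\in\Lambda\}\subseteq\mathbb Z^d$.

The index $I$ of $G$ is at most $H$. To see this, let $M$ be the nonsingular matrix whose rows are a basis of $L^\perp$ from $\{-\Delta,\dots,\Delta\}^m$, followed by $f_1,\dots,f_d$. The map $y\mapsto(0,y)$ embeds $\mathbb Z^d/G$ in $\mathbb Z^m/M\mathbb Z^m$, so $I\le|\det M|\le H$.

Use Lemma 2 to find a $\gamma$-split $\phi(b_1),\dots,\phi(b_k)$ of $\phi(\Lambda)$ at radius $\lceil\sqrt d\,\rceil$. By (2), the subspace $W=\mathrm{span}(b_1,\dots,b_k)$ contains all good vectors.

If $a\notin W$, replace $U$ by $U\cap W$ and start a new phase. This lowers $\dim U$.

If $a\in W$, nearest-plane rounding gives $c\in\Lambda$ with
$$|\phi(c-Ta)|\le\gamma d.\tag{3}$$
If $c\in C$ and $\|c\|_\infty\le2TdB$, return $c$. Otherwise we obtain either some $f\in\mathcal F$ with $f(c)\le0$, or a unit vector $f$ with $f(c)>2Tf(a)$. In both cases,
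$$|f(c-Ta)|\ge Tf(a)\ge Tu_f/2.$$
Write $f/u_f=\sum_i\alpha_if_i/u_{f_i}$ on $L$. By (3), $|\alpha|\ge T/(2\gamma d)\ge2\sqrt d$, so $|\alpha_i|\ge2$ for some $i$. Replace that $f_i$ by $f$ and start a new iteration.

*Running time.* The determinant of $\phi(\Lambda)$ equals $I/\prod_iu_{f_i}$, so it lies between $(2m\Delta dB)^{-d}$ and $H$. Each replacement multiplies it by $|\alpha_i|\ge2$. Hence each phase has polynomially many iterations, and there are at most $d+1$ phases.

The bounds on the integers $u_{f_i}$ and on the entries of the $f_i$ do not depend on $U$. So all the subspaces $W$ have descriptions of one fixed polynomial size. Since $U$ is an intersection of at most $d$ of them, $U$, $K$ and $a$ have polynomial size throughout. ◀

**Proof of Theorem 3.** Fix $P_i\in\mathcal S_i$ for each $i$. Let $L$ consist of the vectors under which, for each $i$, all paths in $\mathcal S_i$ have equal cost. Equivalently, $c$ is a difference of node potentials on each $E^i$, so we can compute a basis of $L$. If $L=\{0\}$, the instance is infeasible. Let $\mathcal F$ consist of the unit vectors and the differences $\chi^Q-\chi^{P_i}$ of incidence vectors, over all simple $s_i\rightsquigarrow t_i$ paths $Q\notin\mathcal S_i$. Then $\Delta=1$, and $C\cap\Lambda$ is the set of feasible vectors.

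The oracle for $\bar C$ checks that $c\ge0$ and then looks for a path shorter than some $P_i$. The oracle for $C$ also checks that $c>0$, and that no edge outside $E^i$ lies on a shortest $s_i\rightsquigarrow t_i$ path. These are shortest-path computations, and a failed check supplies a violated $f$. Now apply Theorem 6, with $\log H=\frac12m\log m$. ◀

### 3.2 Embedding linear systems in small graphs

A *sum system* consists of equations $x+y=z$ among not necessarily distinct variables, some of which are marked *positive*. Every variable occurs in some equation. A *solution* is an integer assignment that satisfies the equations and gives every marked variable a positive value.

▶ **Theorem 7.** *From a sum system with $N$ equations, one can construct in polynomial time a shallow ISP instance with at most $N^{1/2+o(1)}$ nodes such that:*

**(a)** *every solution $x$ yields a feasible $c$ with $\|c\|_\infty\le\|x\|_\infty+1$;*

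**(b)** *every feasible $c$ yields, in polynomial time, a solution $x$ with $\|x\|_\infty\le2\|c\|_\infty$.*

We first build a sparse instance satisfying (a) and (b). We then merge nodes without changing the set of feasible cost vectors.

**Cells.** For each equation $x+y=z$, create a *cell*. It has sources $s,s'$, middle nodes $a_1,a_2,a_3$, and all six edges from the former to the latter. Write $\theta(a)=c_{s,a}-c_{s',a}$. Assign the pairs $(a_1,a_2)$, $(a_2,a_3)$ and $(a_1,a_3)$ to the occurrences of $x$, $y$ and $z$, respectively. The *value* of an occurrence with pair $(a,b)$ is $\theta(a)-\theta(b)$. The three values satisfy the equation automatically.

**Positivity.** For each marked variable, pick one occurrence, with pair $(a,b)$. Add a new sink $t$ with edges from $a$ and $b$. Prescribe both paths from $s'$ to $t$, and only the path through $b$ from $s$ to $t$. Subtracting the tie from the strict inequality gives $\theta(a)>\theta(b)$.

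**Wires.** List the occurrences of each variable, and join each occurrence to the next by a *wire*. A wire of even length $J\ge4$ is the cylindrical grid on $\mathbb Z_4\times\{0,\dots,J\}$. The lengths are chosen later. The node $(i,j)$ is a source, middle node or sink according as zero, one or two of $i,j$ are odd. Grid edges point toward the later layer. The four nodes with a given $j$ form *ring* $j$.

Identify $(0,0),(1,0),(2,0),(3,0)$ with the nodes $s,a,s',b$ of the first occurrence. Identify ring $J$ in the same way with the nodes $\bar s,\bar a,\bar s',\bar b$ of the second. The edges of these two rings are the existing cell edges. All other nodes are private to the wire.

Each unit square of the grid has a source and a sink at opposite corners. We make this pair a commodity and prescribe both paths around the square.

There is no other path between these two corners. If the source is $(i,j)$, the other two in-neighbors of the sink have the forms $(i+2,j\pm1)$ and $(i\pm1,j\pm2)$. The first is private, and its in-neighbors are in position $i+2$. As $J\ge4$, either the second or the source is private, and they are not neighbors in the grid.

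**Property (b).** Take the signed sum of costs around ring $j$, with sign $+$ on edges directed from position $i$ to position $i+1$. For $j=0$ and $j=J$, this sum is the value of the corresponding occurrence. Adding the four ties between rings $j$ and $j+1$ shows that the sum does not depend on $j$. So under feasible costs, all occurrences of a variable have the same value. These values form a solution, and each is at most $2\|c\|_\infty$ in absolute value.

**Property (a).** Fix a solution. In the cell of $x+y=z$, let $\mu=\max\{0,-y,-z\}$ and set
$$(\theta(a_1),\theta(a_2),\theta(a_3))=(z+\mu,\ y+\mu,\ \mu).$$
The smallest of these numbers is 0, and the largest is $\max\{|x|,|y|,|z|\}$. Give the edge $(s,a_i)$ cost $1+\theta(a_i)$.

For each wire, put $\alpha=\min\{\theta(a),\theta(\bar a)\}$ and $\beta=\min\{\theta(b),\theta(\bar b)\}$. The two occurrences have equal values, so
$$\theta(a)-\alpha=\theta(b)-\beta,\qquad\theta(\bar a)-\alpha=\theta(\bar b)-\beta.\tag{4}$$
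Assign the following costs:

- $1+\alpha$ to $(0,j)\to(1,j)$ and $1+\beta$ to $(0,j)\to(3,j)$, for $0<j<J$;
- $1+\theta(a)-\alpha$ to $(0,0)\to(0,1)$;
- $1+\theta(\bar a)-\alpha$ to $(0,J)\to(0,J-1)$.

All remaining edges of the instance cost 1.

Squares that avoid position 0 have four unit edges. In any other square not touching an end ring, each path uses one unit edge and one of two ring edges of equal cost. In the remaining four squares, the two paths tie by (4). The positivity requirements hold as well. This proves (a).

**Placing the instance in a grid.** Assume that $N$ is large. Let $r=\lceil\sqrt{\log N}\rceil$, let $k=\lceil\log N/(2\log r)\rceil$, and let $Q=\{0,\dots,r-1\}^{2k}$. Then $|Q|\ge N$.

▶ **Lemma 8.** *We can choose wire lengths $O(kr)$ and place the nodes at points of $Q$ so that the ends of each edge are within $\ell_1$ distance 1, and each point receives $O(kr)$ nodes.*

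**Proof.** This is Beneš routing [8]. Every permutation of a product $A\times A'$ is a composition of three permutations, which change only the $A$-, the $A'$- and the $A$-coordinate, respectively. To see this, join the $A'$-coordinate of each element to that of its image. The result is an $|A|$-regular bipartite multigraph. Color its edges properly with $A$, and use each element's color as its intermediate $A$-coordinate.

By induction, every permutation of $Q$ is a composition of $4k-1$ permutations that each change one fixed coordinate. Carry out each of these along grid lines. This gives walks of length $O(kr)$, which together visit each point $O(kr)$ times.

Put the cells at distinct points, each together with its positivity sinks. At most three wires start and at most three end at any cell. By bipartite edge coloring, the wires split into three partial permutations. Extend these to permutations and route them as above. Let each walk pause at its end until its length is even and at least 4, and put ring $j$ at the $j$th point of the walk. ◀

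**Merging nodes.** Write the location of node $v$ as $(p_v,w_v)$, with $p_v,w_v\in\{0,\dots,r-1\}^k$. Color the nodes greedily so that distinct nodes located within $\ell_1$ distance $24r$ get different colors. This needs $O(kr)(4k+1)^{24r}$ colors.

The *label* of $v$ consists of its layer, its color, the number $|w_v|^2$, and the vector
$$p_v-w_v\ \text{ for a source},\qquad p_v\ \text{ for a middle node},\qquad p_v+w_v\ \text{ for a sink}.$$
Merge nodes with equal labels, and write $u\sim v$ if $u$ and $v$ are merged. The number of labels is at most
$$3\cdot O(kr)(4k+1)^{24r}\cdot kr^2\cdot(2r)^k=N^{1/2+o(1)},$$
because $r^k\le r\sqrt N$, while $k$ and $r\log k$ are $o(\log N)$.

▶ **Lemma 9.** *Distinct edges get distinct pairs of endpoints in the merged graph. For every commodity $(s,t)$, every path between the images of $s$ and $t$ is the image of an original $s\rightsquigarrow t$ path.*

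**Proof.** Distances below are $\ell_1$ distances between locations. Suppose that edges $(s,a)$ and $(s',a')$ leave sources, with $s\sim s'$ and $a\sim a'$. Since $p_a=p_{a'}$, we have $\|p_s-p_{s'}\|_1\le2$. Also $w_s-w_{s'}=p_s-p_{s'}$. So $s$ and $s'$ are within distance 4 and have the same color, whence $s=s'$. Then $a$ and $a'$ are within distance 2, so $a=a'$. Edges entering sinks are handled symmetrically.

A path between the images of $s$ and $t$ comes from edges $(s',a')$ and $(a'',t')$ with $s'\sim s$, $a'\sim a''$ and $t'\sim t$. Put $x=w_{s'}-w_s$ and $y=w_{t'}-w_t$. Equality of labels gives $p_{s'}-p_s=x$ and $p_{t'}-p_t=-y$.

The nodes $s$ and $t$ are within distance 2. Also $\|p_{s'}-p_{t'}\|_1\le2$, since $p_{a'}=p_{a''}$. Therefore
$$\|x+y\|_1=\|(p_{s'}-p_{t'})-(p_s-p_t)\|_1\le4.$$
From $|w_s+x|^2=|w_s|^2$ and $|w_t+y|^2=|w_t|^2$, we get
$$|x|^2+|y|^2=-2w_s^T(x+y)-2(w_t-w_s)^Ty\le8r+4r.$$
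As $x$ and $y$ are integral, $\|x\|_1,\|y\|_1\le12r$. So $s'$ is within distance $24r$ of $s$, and $t'$ is within distance $24r$ of $t$. The coloring forces $s'=s$ and $t'=t$. Finally, $a'$ and $a''$ are now within distance 4, so $a'=a''$. ◀

By Lemma 9, the merged instance has the same edges as the sparse one, and each commodity has the same paths. So the two instances have the same feasible cost vectors. This completes the proof of Theorem 7. ◀

### 3.3 Hardness of approximation

We first convert linear equations into sum equations whose intended solutions lie in $\{-1,0,1\}$.

▶ **Lemma 10.** *Let $Ay=0$ be an integer system with $\sigma<2^\omega$ nonzero coefficients, each less than $2^\omega$ in absolute value. Give each variable a width $\omega_i\le\omega$ and write $y_i=\sum_{j<\omega_i}2^jy_{ij}$. In time $\mathrm{poly}(\sigma,\omega)$, we can construct $O(\sigma\omega^2)$ equations of the form $x+y=z$, on the digits $y_{ij}$ and auxiliary variables, such that:*

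**(a)** *every choice of digits in $\{0,1\}$ with $Ay=0$ extends to a solution in $\{-1,0,1\}$;*

**(b)** *every integer solution satisfies $Ay=0$.*

**Proof.** The equation $o+o=o$ provides a variable equal to zero. In each row of $A$, move the negative terms to the right and expand the coefficients in binary. Each side becomes a sum of shifted digit strings, with at most $\sigma\omega$ strings in all. Pad the strings with $o$ to length $3\omega$. Add them one at a time with ripple-carry adders whose first and last carries are $o$, and equate the two sides digit by digit.

One adder position is the equation $x+y+u=z+2u'$, where $u$ and $u'$ are carries. We express it as
$$\xi+u'=x,\qquad\eta+u'=y,\qquad\zeta+u=z,\qquad\xi+\eta=\zeta.$$
For binary digits, all sums are below $2^{3\omega}$, so there is no overflow. Each of $\xi,\eta,\zeta$ is then a difference of two bits, which proves (a). For arbitrary integer values, multiplying position $j$ by $2^j$ and summing cancels the carries, which proves (b). ◀

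**Proof of Theorem 4.** Apply Assumption 1 with $\delta=\epsilon/2$, and let $(a,h)$ be the pair to be tested, with coefficients in $[0,q)$. We encode the condition
$$as+e-th=qz,\qquad t>0,\tag{5}$$
in unknowns $s,e,z\in R$ and $t\in\mathbb Z$, by $\nu^{2+o(1)}$ sum equations.

Let $b=\lfloor\log q\rfloor+1$. Write $a=\sum_{j<b}2^ja_j$, $h=\sum_{j<b}2^jh_j$ and $q=\sum_{j<b}2^jq_j$, with all coefficients binary. We check the products $a_js$ by evaluation, following Toom [22].

Let $g=\log\nu$ and $\kappa=\lceil\log\nu/\log g\rceil$. For $u\in R$, form $\tilde u\in\mathbb Z[X_1,\dots,X_\kappa]$ by replacing each $X^i$, $0\le i<\nu$, with the monomial whose exponents are the base-$g$ digits of $i$. The ring homomorphism $\psi$ to $R$ given by $X_l\mapsto X^{g^{l-1}}$ sends $\tilde u$ to $u$.

Our unknowns are $t$, the coefficients of $s,z,e_0,\dots,e_b\in R$, and the coefficients of polynomials $y_0,\dots,y_{b-1}$ of degree at most $2g-2$ in each $X_l$. We impose $e_b=0$ and, for all $j<b$,
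$$y_j(\xi)=\tilde a_j(\xi)\,\tilde s(\xi)\qquad\text{for all }\xi\in\{0,\dots,2g-2\}^\kappa,\tag{6}$$
$$\psi(y_j)-th_j-q_jz+e_j=2e_{j+1}.\tag{7}$$
These equations are linear and homogeneous. By interpolation, (6) is equivalent to $y_j=\tilde a_j\tilde s$, which gives $\psi(y_j)=a_js$. Multiplying (7) by $2^j$ and summing then gives the equation in (5), with $e=e_0$.

*Size.* Each $y_j$ has $(2g-1)^\kappa\le2^\kappa g\nu=\nu^{1+o(1)}$ coefficients, and each of them appears once in (7). We define the evaluations of $y_j$ and $\tilde s$ through auxiliary unknowns, substituting for one indeterminate at a time. Each polynomial takes $\kappa$ rounds. A round introduces at most $(2g-1)^\kappa$ unknowns, each a combination of fewer than $2g$ earlier ones with coefficients at most $(2g)^{2g}$. So the system has at most $\nu^{2+o(1)}$ nonzero coefficients. Since $\kappa g\log g=O(\log^2\nu)$, each is at most $2^{O(\log^2\nu)}$ in absolute value.

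Let $\omega=\log^3\nu$. Give $t$ width 1 and mark its digit positive. Write every other unknown as a difference of two variables of width $\omega$. Lemma 10 and Theorem 7 produce a shallow instance with $n\le\nu^{1+o(1)}$.

*Ring-LWE samples.* Suppose that $h\equiv as+e\pmod q$, where $s$ and $e$ are polynomially bounded. Set $t=1$, $z=(as+e-h)/q$ and $y_j=\tilde a_j\tilde s$. With $v_j=a_js-h_j-q_jz$, set
$$e_j=2^{-j}\Big(e+\sum_{i<j}2^iv_i\Big)=-\sum_{j\le i<b}2^{i-j}v_i.$$
Here $z$ and the $v_j$ are polynomially bounded. The first expression shows that $e_j$ is too, and the second shows that it is integral and that $e_b=0$. Equations (6) and (7) hold. For large $\nu$, all unknowns are at most $2^{O(\log^2\nu)}<2^\omega$ in absolute value. So the sum system has a solution in $\{-1,0,1\}$, and $O^*\le2$.

*Uniform samples.* Let $\Gamma=\lfloor q^{1/4}\rfloor$. A feasible cost vector of norm at most $\Gamma/2^{\omega+2}$ gives a solution of (5) in which $t$ and all coefficients of $s$ and $e$ are at most $\Gamma$ in absolute value. For any fixed such $t,s,e$, a uniform $h$ satisfies $th\equiv as+e\pmod q$ with probability at most $(\gcd(t,q)/q)^\nu\le(\Gamma/q)^\nu$. A union bound gives total probability at most
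$$\Gamma(2\Gamma+1)^{2\nu}(\Gamma/q)^\nu\le q^{1/4}\big(9q^{-1/4}\big)^\nu=o(1).$$
So with probability $1-o(1)$,
$$\log O^*\ge\tfrac14\nu^{1-\epsilon/2}-O(\log^3\nu)>n^{1-\epsilon}.$$
An algorithm that separates the two cases of the theorem, repeated to reduce its error, therefore contradicts Assumption 1. ◀

**Proof of Theorem 5.** We first bring the numbers down to $O(d)$ bits by a standard step. Run LLL, and delete the last basis vector as long as its Gram–Schmidt length exceeds $|b_1|$. This preserves $\lambda_1$, and leaves all Gram–Schmidt lengths within a factor $2^{d/2}$ of $|b_1|$. Since the basis is size-reduced, all its singular values are within a factor $2^{O(d)}$ of $|b_1|$.

Scale the basis so that $|b_1|\approx2^{c_0d}$ for a large constant $c_0$, and round its entries to integers. This changes the length of every combination by a factor of at most 2. We may therefore assume that the basis matrix $A$ has $O(d)$-bit integer entries, and that the coefficients of an $\ell_\infty$-shortest nonzero vector have $O(d)$ bits.

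Let $\lambda$ be the $\ell_\infty$ norm of that vector. After a sign change, some coordinate $i$ equals $\lambda$. Guess $i$ and the integer $\ell\ge1$ with $2^\ell-1\le\lambda\le2^{\ell+1}-2$. There are $O(d^2)$ guesses. Apply Lemma 10 to
$$A(x^+-x^-)=y^+-y^-,\qquad y_i^+-y_i^-=y'+y'',$$
with widths $O(d)$ for $x^\pm$, $\ell+1$ for $y^\pm$, and $\ell$ for the scalars $y',y''$. For each $j<\ell$, add a positive variable equal to the sum of the $j$th digits of $y'$ and $y''$. There are $O(d^4)$ equations, so Theorem 7 gives an instance with $n\le d^{2+o(1)}$.

For the correct guess, taking $y'=2^\ell-1$ gives a solution of norm at most 2. Hence $O^*\le3$, and an $\alpha$-approximation yields a solution of norm at most $6\alpha$. The resulting lattice vector $y=y^+-y^-$ is nonzero, because $y_i>0$. It satisfies
$$\|y\|_\infty\le2\cdot2^{\ell+1}\cdot6\alpha\le48\alpha\lambda.$$
Since $\lambda\le\lambda_1$, we get $|y|\le48\alpha\sqrt d\,\lambda_1$. We return the shortest vector found over all guesses. ◀

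## 4 Inverse polyhedral optimization

▶ **Theorem 11.** *Consider feasible instances of* IMin-Poly.

**(a)** *A $\gamma(d)$-approximation for SVP yields an $O(m^{5/2}\gamma(m))$-approximation.*

**(b)** *For 0/1 polytopes there is a $2^{O(\sqrt{m\log m})}$-approximation, even if $\mathcal P$ is given only by a linear optimization oracle.*

**Proof.** By feasibility, $X$ is the vertex set of a face $F$. Fix $\hat x\in X$, and let $L$ be the space of functionals that are constant on $X$. Let $\mathcal F$ contain the unit vectors and, for each vertex $x\notin X$, the primitive integer vector in direction $x-\hat x$. This is a cone problem. In general $\log\Delta$ is polynomial in the input size, and for 0/1 polytopes $\Delta=1$.

Both oracles check the signs of $c$ and then look for a vertex cheaper than $\hat x$. If there is none, the optimal face $F'$ contains $F$. The oracle for $C$ must then decide whether $F'=F$. This holds exactly when every basis vector of $L$ is constant on $F'$. Minimizing and maximizing these vectors over $F'$, by small perturbations of $c$, either confirms this or finds an optimal vertex outside $X$. Now apply Theorem 6. ◀

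The converse of (a) already holds for one vertex of a simplex.

▶ **Theorem 12.** *An $\alpha(m)$-approximation for feasible* IMin-Poly *instances in which $\mathcal P$ is a simplex and $|X|=1$ yields a $9d^{3/2}\alpha(d)$-approximation for SVP.*

**Proof.** Let $A\in\mathbb Z^{d\times d}$ be a basis with $d\ge2$, and write $y=Ax$. Let $\lambda$ be the least $\ell_\infty$ norm of a nonzero lattice vector. Guess a coordinate $i$ at which such a vector equals $\lambda$. That vector lies in the open cone
$$y_j+2y_i>0\quad(j\ne i),\qquad d\,y_i-\sum_{j\ne i}y_j>0.\tag{8}$$
These $d$ forms sum to $(3d-2)y_i$, so they are independent. They imply $y_i>0$ and $\|y\|_\infty\le3d\,y_i$.

Let $g_1$ be row $i$ of $A$ divided by the gcd of its entries. Extend it to a basis $g_1,\dots,g_d$ of $\mathbb Z^d$. From $A^{-1}$ and the bound on $\|y\|_\infty$, compute an integer $M\ge1$ with $|g_j(x)|\le Mg_1(x)$ on the cone, for all $j$. Make the unimodular change of variables
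$$c_1=g_1(x),\qquad c_j=g_j(x)+2Mg_1(x)\quad(j\ge2).$$
On the cone, $c>0$ and $Mg_1(x)\le\|c\|_\infty\le3Mg_1(x)$.

Write (8) as $v_j(c)>0$ for $j=1,\dots,d$. Let $\mathcal P=p+\mathrm{conv}\{0,v_1,\dots,v_d\}$, where $p$ shifts the simplex into $\mathbb R_+^d$, and let $X=\{p\}$. The feasible cost vectors correspond exactly to the lattice vectors satisfying (8). An $\alpha$-approximation therefore gives a lattice vector with $0<y_i\le3\alpha\lambda$, and so $|y|\le9d^{3/2}\alpha\lambda_1$. ◀

Theorems 3, 5, 11 and 12 together give the following.

▶ **Corollary 13.** *For deterministic polynomial-time algorithms, the following are equivalent.*

**(i)** *SVP has a $d^{O(1)}$-approximation.*

**(ii)** *ISP has an $n^{O(1)}$-approximation.*

**(iii)** *Feasible instances of* IMin-Poly *have an $m^{O(1)}$-approximation.*

## 5 Extensions and variants

**Other norms.** Every $\ell_p$ norm on $\mathbb R^m$ is within a factor $m$ of the $\ell_\infty$ norm. So the $2^{O(\sqrt{m\log m})}$-approximation, the $2^{n^{1-\epsilon}}$ inapproximability under Assumption 1, and Corollary 13 also hold when the objective is $\|c\|_p$.

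**A limit on *NP*-hardness.**

▶ **Theorem 14.** *For some constant $c_1$, the promise problem of distinguishing ISP instances with $O^*\le B$ from those with $O^*>c_1m^3B$ is in* coNP. *Hence it is not* NP*-hard under many-one reductions unless* NP = coNP.

**Proof.** Aharonov and Regev [1] give, for some $\gamma=O(\sqrt d)$, a polynomial-time verifier that accepts some certificate when $\lambda_1>\gamma\rho$ and accepts none when $\lambda_1\le\rho$.

We use it to obtain $\gamma$-splits nondeterministically. Guess independent lattice vectors of length at most $\gamma\rho\sqrt d$, and check their Gram–Schmidt lengths. Then verify a certificate for the projected lattice, unless that lattice is zero. Every accepted guess is a $\gamma$-split. Some guess is accepted, as one sees by running the procedure of Lemma 2(b) with exact shortest vectors.

Run the test of Theorem 6 with these splits, and accept if it reports $O^*>B$. Such a report is always correct. If $O^*>2TdB$, the test cannot return a vector, so it must make this report. Finally, $2Td=O(m^3)$. ◀

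**Distance minimization.** Here we minimize $\|c-c^{(0)}\|_\infty$ over feasible $c$, for a given $c^{(0)}\in\mathbb Z_+^E$ written in binary. In the cases of ISP treated in [2], this variant has the same guarantees as norm minimization. In general it is much harder.

▶ **Theorem 15.** *For every $\epsilon\in(0,1)$, distance-minimization ISP is* NP*-hard to approximate within $2^{n^{2-\epsilon}}$, even on feasible shallow instances.*

**Proof.** Take a 3-CNF formula with $b$ clauses, and build the following sum system with $O(b)$ equations.

- Impose $t_j+t_j=t_{j+1}$ for $0\le j<b$.
- For each Boolean variable, impose $v+\bar v=t_0$, and require $v+t_0$ and $\bar v+t_0$ to be positive.
- Require the sum of the literals in each clause to be positive.

Setting $t_0=2$ and all literals to 1 gives a solution. The solutions with $t_0=1$ correspond exactly to the satisfying assignments. Apply Theorem 7, so that $n\le b^{1/2+o(1)}$.

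The formulas in the proof of Theorem 7(a) define a cost vector $c(x)$ for every $x$ that satisfies the equations, whether or not it satisfies the positivity constraints. They give $\|c(x)-c(x')\|_\infty\le4\|x-x'\|_\infty$. Let $x^{(0)}$ be determined by $t_0=1$ and all $v=0$, and put $c^{(0)}=c(x^{(0)})$.

If the formula is satisfiable, there is a solution within distance 3 of $x^{(0)}$, so the optimum is at most 12. Otherwise, every solution has $t_0\ne1$, and hence $|t_b-2^b|\ge2^b$. The value of $t_b$ is a signed sum of four edge costs, and it equals $2^b$ under $c^{(0)}$. So the optimum is at least $2^{b-2}$. For large $b$, the ratio $2^{b-2}/12$ exceeds $2^{n^{2-\epsilon}}$. ◀
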